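# On the Distribution-Free Convergence of Leveraging with Arbitrary Base Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze AdaBoost, Logistic Regression, LS-Boost and their $\ell_1$-regularized versions with no assumption on the base learner. For a finite hypothesis class, we prove that the total length of all steps is at most a constant times the net displacement of the coefficient vector. For $J$ binary hypotheses the constant depends only on $J$. It is independent of the sample size, the labels, the example weights and the regularization, and no minimizer need exist. It follows that the *sum* of AdaBoost's first $T$ edges is $\mathcal O(\log(2T/F_T))$, where $F_T$ is the loss reached. The classical analysis controls only the sum of their squares. For a fixed class, the usual $1/\theta^2$ bound on the number of rounds with edge $\theta$ thus improves to $1/\theta$, up to a logarithm and uniformly over all distributions. The exponent is optimal.

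## 1 Introduction

Leveraging algorithms repeatedly ask a base learner for a hypothesis and change its coefficient so as to decrease a convex loss. Rätsch, Mika and Warmuth [RMW01] derived linear convergence of these methods from a theorem of Luo and Tseng [LT92]. They assume that the base learner is within a factor $\delta$ of optimal, that the solutions are finite and that the coefficients stay bounded. They also point out that learning theory needs constants that do not depend on the sample size.

No such constant exists for the linear rate, even with two hypotheses (Example 15). We show that one exists for the *length of the run*, and that none of the three assumptions is needed. If $\hat\alpha_t$ is the step taken in round $t$ and $\alpha^t$ is the coefficient vector, then

$$\sum_{t=s+1}^{T}|\hat\alpha_t|\le C\,\|\alpha^T-\alpha^s\|_1\qquad(0\le s<T). \tag{1}$$

Whenever a minimizer $\alpha^*$ exists, the whole infinite run has length at most $C\|\alpha^*\|_1$. The hypotheses may be selected by an adversary, and the example weights may differ by arbitrary factors.

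**Relation to Previous Work** Mukherjee, Rudin and Schapire [MRS13] and Telgarsky [Tel12] removed the need for a finite solution. They bound the number of rounds needed to come within $\epsilon$ of the infimum by $\mathcal O(1/\epsilon)$. Their constants depend on the data, and their selection is greedy or approximately greedy.

For arbitrary selection, the closest result is due to Güntürk and Thao [GT23]. In finite dimension, unrestricted products of projections onto finitely many subspaces have trajectories of finite length. This covers LS-Boost on one fixed sample. See [BT26] for polyhedral cones, [arX26] for further bounds, and [HGF20] for related convergence results in continuous time. The bound of [GT23] depends on the angles between the subspaces, and these angles degenerate as the example weights vary. Moreover, the exponential loss changes the weights during the run, by unbounded factors.

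Two other kinds of uniform bound are known. The *solution* of a weighted least squares problem is bounded independently of the weights [Dik74, Ste89]. *Gradient* curves of convex functions have length at most a dimensional constant times their diameter [MP91]. Neither controls coordinate steps, which for general smooth convex functions can spiral without converging [BP22].

Our proof sorts coordinates into layers by curvature, an idea familiar from interior point methods [VY96]. It removes one layer at a time by replacing a descent path with another of comparable length. The argument uses compactness and gives no numerical value for $C$. Our bounds therefore concern a fixed hypothesis class and do not supersede dimension-free bounds.

Section 2 describes the algorithms and Section 3 proves (1). Section 4 treats regularization and derives bounds on the number of rounds.

## 2 Leveraging with an arbitrary base learner

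### 2.1 AdaBoost, Logistic Regression & LS-Boost

Let $h_1,\dots,h_J$ be the hypotheses and let $(\mathbf x_n,y_n)$ be examples with weights $w_n\ge0$. The algorithms decrease

$$F(\alpha)=\sum_{n=1}^N w_n\,g_n\big((H\alpha)_n\big)+\gamma\|\alpha\|_1,\qquad\gamma\ge0. \tag{2}$$

In classification $H_{nj}=y_nh_j(\mathbf x_n)$, with $g_n(u)=e^{-u}$ for AdaBoost and $g_n(u)=\log(1+e^{-u})$ for Logistic Regression. For LS-Boost, $H_{nj}=h_j(\mathbf x_n)$ and $g_n(u)=\frac12(y_n-u)^2$.

**Definition 1 (Run).** A *run* is a sequence $\alpha^0=0$, $\alpha^t=\alpha^{t-1}+\hat\alpha_te_{j_t}$ such that $F$ is strictly decreasing along each nontrivial segment $[\alpha^{t-1},\alpha^t]$.

The indices $j_t$ are arbitrary. Exact line search to the nearest minimizer gives a run, as does any shrunken or capped version of it.

### 2.2 The General Case

Let $A$ be $H$ stacked on the $J\times J$ identity. Then (2) has the form $F(\alpha)=\sum_{i=1}^{N+J}\varphi_i((A\alpha)_i)$ with convex $\varphi_i:\mathbb R\to\mathbb R$.

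**Definition 2 (Regularity).** $F$ is *$(K,\Lambda)$-regular* if there is a $\rho\ge0$ with the following property. For each $i$, the line splits into at most $K$ intervals, inside each of which $\varphi_i'$ is locally Lipschitz and

$$\omega\,e^{\pm\rho u}\le\varphi_i''(u)\le\Lambda\,\omega\,e^{\pm\rho u}\quad\text{a.e.} \tag{3}$$

The number $\omega\ge0$ and the sign may depend on $i$ and on the interval.

With $\rho=1$ this includes the exponential and logistic losses, for $K=2$ and $\Lambda=4$. With $\rho=0$ it includes the square, Huber and squared hinge losses. Piecewise linear terms, such as the $\ell_1$-norm, are compatible with every $\rho$. Multiplying or translating individual terms does not change $K$ or $\Lambda$.

### 2.3 Preliminaries

Call $z\ne0$ *elementary* if $Az$ has minimal support among the nonzero vectors in the range of $A$. There are finitely many elementary vectors up to scaling, and each $e_j$ is one of them. Every $v\in\mathbb R^J$ has a *conformal decomposition* $v=\sum_kz_k$ into at most $N+J$ elementary vectors [Roc69]. This means that each nonzero $(Az_k)_i$ has the sign of $(Av)_i$.

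## 3 Main Result

### 3.1 Descent in Finitely Many Directions

A closed path cannot descend all the time. The next theorem says that it must fail to descend on a fixed fraction of its length.

**Theorem 3 (Closed polygons).** *Let $D$ be a finite set of unit vectors in $\mathbb R^m$ and let $\Lambda\ge1$. There is a constant $C=C(D,\Lambda)$ with the following property.*

*Let $\Phi(x)=\sum_i\varphi_i(x_i)$, where each $\varphi_i$ has a locally Lipschitz derivative and satisfies (3) on all of $\mathbb R$, with a common $\rho$. Let $x:[0,L]\to\mathbb R^m$ be a closed polygon parametrized by arc length. Let $P$ be the measure of the set of times at which*

$$x'(t)\in D\quad\text{and}\quad\langle\nabla\Phi(x(t)),x'(t)\rangle<0$$

*do not both hold. Then $L\le CP$.*

The proof occupies Sections 3.2–3.4. From a sequence of counterexamples we obtain a closed path that descends almost everywhere. We then construct another such path whose directions span a smaller subspace, which cannot be done indefinitely.

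### 3.2 Arcs and Substitutes

Suppose there is a sequence of examples with $P/L\to0$. After passing to a subsequence, reflecting coordinates and rescaling, we may assume that $\rho$ is always $0$ or always $1$, and that all signs in (3) are positive.

We pass to an ultrapower of $\mathbb R$ and use the following standard tools [Loe75, AFHL86]:

- *Transfer*.
- *Countable saturation*: countably many internal conditions can be satisfied simultaneously if every finite subfamily can.
- *Loeb measure*: the standard part of the internal mean of a finitely bounded internal function is the Loeb integral of its standard part.

In Sections 3.2–3.4, $a\ll b$ and $a=o(b)$ mean that $a/b$ is infinitesimal, and $a=O(b)$ means that $|a|$ is at most a standard multiple of $b$. We write ${}^\circ a$ for the standard part and $|\cdot|$ for the Euclidean norm.

Fix a countable subfield $\mathbb K\subset\mathbb R$ that contains the coordinates of $D$ and is closed under square roots of positive elements. Let $\mathbb D$ be the countable set of unit vectors in $\mathbb K^m$.

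An *arc* is an internal polygon of positive length, parametrized by arc length. "Almost every" (a.e.) refers to the Loeb measure $\mu$ of normalized length. The *slope* is $s(t)=\langle\nabla\Phi(x(t)),x'(t)\rangle$. We use three further notions.

- An arc is *descending* if $x'\in\mathbb D$ and $s<0$ a.e. A direction $d\in\mathbb D$ is *active* if $\mu\{x'=d\}>0$. The *span* of the arc is the standard subspace spanned by its active directions.
- A *substitute* for an arc of length $L$ is an arc with the same end points, whose length is at most $2L$ and is not $o(L)$.
- *Windows* are the subarcs of an internal partition into intervals. They are weighted by their lengths.

The counterexamples give an internal $\Phi$ and a closed descending arc. We must show that no such arc exists.

A null set of times is null within a.e. window. To see this, cover it by internal sets of measure at most $4^{-j}$, and apply Markov's inequality and the Borel–Cantelli lemma. In particular, a.e. window of a descending arc is descending. The next lemma passes from the windows back to the arc.

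**Lemma 4 (Gluing).** *Let $\mathcal P$ be a countable union of internal sets of pairs (point, direction). If a.e. window has a substitute satisfying $(x,x')\in\mathcal P$ a.e., then so does the whole arc.*

*Proof.* Write $\mathcal P$ as an increasing union of internal sets $\mathcal P_k$. Say that a window of length $\ell$ *meets* $(k_0,\dots,k_j)$ if some arc with the same end points has length in $[\ell/k_0,2\ell]$ and spends time at most $2^{-i}\ell$ outside $\mathcal P_{k_i}$ for $1\le i\le j$. This is an internal property, and it persists when the $k_i$ increase.

By hypothesis, we can assign to a.e. window an infinite sequence of standard integers, all of whose initial segments it meets. Fix $r\ge2$. Outer measure is continuous along increasing unions. We can therefore choose $k^r_0,k^r_1,\dots$ successively so that, for every $j$, the windows whose first $j+1$ integers are bounded by $k^r_0,\dots,k^r_j$ have outer measure greater than $1-1/r$. Hence the internal set $\mathcal W^r_j$ of windows meeting $(k^r_0,\dots,k^r_j)$ has measure greater than $1-1/r$.

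Let $l\ge2$ be standard. Replace each window that lies in some $\mathcal W^r_l$ with $r\le l$ by a witness for the least such $r$, chosen internally. Keep the other windows. The resulting arc has length in $[L/(2k^2_0),2L]$. For $2\le j\le l$, it spends time at most $(2^{-j}+2/j)L$ outside $\mathcal P_{K_j}$, where $K_j=\max_{r\le j}k_j^r$.

These bounds do not depend on $l$. By saturation, one arc satisfies all of them. □

**Lemma 5 (Flat arcs).** *Suppose $0\le\varphi_i''\le\Lambda$ for all $i$, with $\Lambda$ standard. Let a descending arc have length in $[1,2]$, and let $s\approx0$ a.e. Then $\langle\nabla\Phi(x(t)),d\rangle\approx0$ for all $t$ and all active $d$.*

*Proof.* The standard parts $X$ of $x-x(0)$ and $\Xi$ of $\nabla\Phi(x)-\nabla\Phi(x(0))$ are Lipschitz functions on a real interval. Push the length measure on $\{x'=d\}$ forward by the standard part map, and let $f_d$ be its density. Then $\sum_df_d=1$ and $X'=\sum_df_d\,d$ a.e.

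For active $d$, the quantity $\langle\nabla\Phi(x(t)),d\rangle$ is infinitesimal at some time, hence finite at all times. Its standard part $\sigma_d=\text{const}+\langle\Xi,d\rangle$ vanishes a.e. on $\{f_d>0\}$. So does its derivative $\langle\Xi',d\rangle$. Summing over $d$ with weights $f_d$ gives $\langle\Xi',X'\rangle=0$ a.e.

The bounds on $\varphi_i''$ imply $|\Xi'|^2\le\Lambda\langle\Xi',X'\rangle$. Thus $\Xi$ is constant, and each $\sigma_d$ is identically zero. □

### 3.3 Eliminating the Stiff Coordinates

Write $\Pi_U$ for the orthogonal projection onto $U$.

**Lemma 6 (Elimination).** *Let $S$ be a set of coordinates. Suppose $\lambda\le\varphi_i''\le\Lambda$ for $i\in S$ and $0\le\varphi_i''\le\varepsilon$ for $i\notin S$, where $\lambda>0$ and $\Lambda\ge1$ are standard and $\varepsilon\approx0$. Let a descending arc have length $L$ and span $U$, and suppose*

$$|\Pi_U\nabla\Phi(x(0))|\ll L.$$

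*Then it has a descending substitute whose span lies in $U_0=\{y\in U:y_S=0\}$.*

*Proof.* We use induction on $\dim U$. Put $g(t)=\Pi_U\nabla\Phi(x(t))$. The internal set $B$ of times at which $x'\notin U$ or $s\ge0$ is null, and $g\ne0$ outside $B$. By transfer, there is an $a_0$ with $0<a_0\ll L$ such that $B$ remains null after adding the times with $|g|<a_0$. We add these times to $B$.

Let $a(t)=\max(|g(t)|,a_0)$, and let $\beta L$ be the length of $B$. Choose an infinite $M$ with

$$M^4\big(\beta+\varepsilon+a(0)/L\big)\approx0.$$

*Choice of windows.* Start at $t_0=0$ and put $h_k=a(t_k)$. Let $t_{k+1}$ be the first later time at which $t=t_k+Mh_k$, or $a(t)=h_k/2$, or $t=L$. Since $a\ge a_0$ and $a$ is $\Lambda$-Lipschitz, there are hyperfinitely many windows.

For window $k$, let $\ell_k$ be its length and $\Delta_k$ its displacement. Let $P_k$ be the time it spends in $B$, and $Q_k$ the integral of $|s|$ over its other times.

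Subtract from $\Phi$ the linear function with gradient $\nabla\Phi(x(t_k))-g(t_k)$. This leaves the slopes outside $B$ unchanged. The new gradient is $g(t_k)$ at the start of the window and has norm at most $2\Lambda Mh_k$ throughout it. Integrating along the window and using strong convexity in the coordinates $S$, we get

$$Q_k+\tfrac\lambda2|(\Delta_k)_S|^2\le-\langle g(t_k),\Delta_k\rangle+2\Lambda Mh_kP_k. \tag{4}$$

*Almost every window is long.* As $|\Delta_k|\le Mh_k$, (4) gives $|(\Delta_k)_S|=O(\sqrt M(h_k+P_k))$, with a constant depending only on $\lambda$ and $\Lambda$. Therefore

$$h_{k+1}\le h_k+\Lambda|(\Delta_k)_S|+\varepsilon\ell_k=O\big(\sqrt M(h_k+P_k)\big).$$

Each window except the last has $\ell_k=Mh_k$ or $h_{k+1}=h_k/2$. Hence

$$\sum_kh_k\le h_0+\tfrac12\sum_kh_k+O\big(L/\sqrt M+\sqrt M\beta L\big),$$

and so $\sum_kh_k=O(L/\sqrt M)$. The windows with $\ell_k\le M^{1/4}h_k$ thus have total length $o(L)$. So do the windows with $P_k>\ell_k/M^2$.

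By Lemma 4, it suffices to find a substitute for a descending window of neither kind. Replace $\Phi(x)$ by $\Phi(h_kx)/h_k^2$ and rescale the window accordingly. This preserves the curvature bounds and makes $h_k=1$. Dropping the index, $\ell$ is infinite, $\ell\le M$ and $MP\le1$. Now (4) reads

$$Q+\tfrac\lambda2|\Delta_S|^2\le-\langle g(t_k),\Delta\rangle+2\Lambda. \tag{5}$$

Put $y={}^\circ(\Delta/\ell)$ and $p={}^\circ g(t_k)$. We have $y\in U$ and $|\Delta_S|^2=O(\ell)$, so $y\in U_0$.

*Case 1: $\langle p,y\rangle<0$.* The subspace $U_0$ is defined over $\mathbb K$. Enclosing $y$ in a small simplex with vertices in $U_0\cap\mathbb K^m$ gives

$$y=\sum_rc_rd_r,\qquad c_r>0,\quad\sum_rc_r<2,\quad d_r\in\mathbb D\cap U_0,\quad\langle p,d_r\rangle<0.$$

Within distance $2\ell$ of the start, the slope in direction $d_r$ changes by $O(\varepsilon M)\approx0$, so it stays negative. The segments $\ell c_rd_r$, followed by a correcting segment of length $o(\ell)$, form the required substitute.

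*Case 2: $\langle p,y\rangle\ge0$.* By (5), $Q\ll\ell$, so $s\approx0$ a.e. in the window. Cut it into subwindows of length in $[1,2]$. Almost every subwindow satisfies the hypotheses of Lemma 5, meets $B$ in a null set, and has a span $U'\subseteq U$.

On such a subwindow $\Pi_{U'}\nabla\Phi\approx0$, whereas $|g|\ge1/2$ outside $B$. Thus $U'\ne U$. In particular, this case cannot occur when $\dim U=1$. The induction hypothesis gives the subwindow a descending substitute with span in $U_0$, and Lemma 4 glues these together. □

*Proof of Theorem 3 for $\rho=0$.* Choose a closed descending arc whose span $V$ has least dimension. Terms $\varphi_i$ whose coordinate vanishes on $V$ do not affect slopes along $V$, so we discard them. If all remaining $\omega_i$ are zero, $\Phi$ is affine, and Section 3.4 covers that case.

Otherwise, divide $\Phi$ by the largest remaining $\omega_i$, and let $S$ consist of the coordinates whose $\omega_i$ is now not infinitesimal. Traverse the arc so many times that its length satisfies the hypothesis of Lemma 6. The lemma gives a closed descending arc whose span is a proper subspace of $V$, a contradiction. □

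### 3.4 Exponential Curvature

For $\rho=1$, the order of the curvatures changes along the arc. We therefore eliminate coordinates according to their current rank.

*Proof of Theorem 3 for $\rho=1$.* Let $E=\{i:\omega_i>0\}$. Integrating $\varphi_i''$ twice from $-\infty$ gives

$$\Phi(x)=\text{const}+\langle c,x\rangle+\sum_{i\in E}R_i(x_i),\qquad \omega_ie^u\le R_i(u),\,R_i'(u),\,R_i''(u)\le\Lambda\omega_ie^u.$$

Thus $\log R_i$ is $\Lambda$-Lipschitz, and $R_i$ changes by a finite factor over a finite distance.

Again choose a closed descending arc whose span $V$ has least dimension. All arcs below have span in $V$, so we may replace $c$ by $\Pi_Vc$. Put $\kappa=|c|$. We repeat each closed arc until its length is infinite, and cut it into windows of equal length in $[1,2]$. A direction $d$ *moves* $i\in E$ if $d_i\ne0$.

**Claim.** *Let a descending window have span $U$, and let $\sigma>0$. Suppose that $s=o(\sigma)$ a.e., and that $U$ moves no $i$ with $R_i\gg\sigma$. Then $\Pi_U\nabla\Phi=o(\sigma)$ on the window. Moreover, the window has a descending substitute with span in $U$ whose active directions move only coordinates with $R_i\ll\sigma$.*

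To prove this, discard the terms $R_i\gg\sigma$ and divide by $\sigma$. Within distance $4$ of the start, each second derivative is either infinitesimal or between standard positive bounds. Extend each term beyond this range with the same bounds. Now apply Lemma 5 and then Lemma 6. The substitute has length at most $4$, so the extension does not affect it. This proves the Claim.

*Step 1: coordinates that dominate the linear term.* At each point, order the values $R_i$ as $R_{(1)}\ge\dots\ge R_{(|E|)}$, and put $R_{(0)}=\infty$. For $j=0,\dots,|E|$, we construct a closed descending arc satisfying the following condition a.e.:

$$\text{every moved } i \text{ has } R_i=O(\kappa)\ \text{ or }\ R_i<R_{(j)}. \tag{$\mathcal P_j$}$$

This condition is a countable union of internal conditions, and $(\mathcal P_0)$ is vacuous.

Assume $(\mathcal P_{j-1})$. Put $Z=R_{(j)}+\dots+R_{(|E|)}$, and let $\Omega$ be the set of times at which $Z>k\kappa$ for every standard $k$. Since $\log Z$ is $\Lambda$-Lipschitz, $\Omega$ is a union of windows.

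At a.e. time in $\Omega$, every moved $i$ has $R_i<R_{(j-1)}$. The $j-1$ largest values are then locally constant, so

$$(\log Z)'=\frac{s-\langle c,x'\rangle}{Z}\approx\frac sZ.$$

The arc is closed, so the integral of $(\log Z)'$ over $\{Z>k\kappa\}$ is zero for every $k$. Taking standard parts and letting $k\to\infty$ gives $\int_\Omega{}^\circ(s/Z)\,d\mu=0$. As $s<0$ a.e., we conclude that $s=o(Z)$ a.e. on $\Omega$.

In a.e. window in $\Omega$, let $\sigma$ be the initial value of $Z$. A coordinate with $R_i\gg\sigma$ has $R_i\ge R_{(j-1)}$ and is not $O(\kappa)$, so it is not moved. The Claim gives a substitute that moves only coordinates with $R_i\ll\sigma=O(R_{(j)})$. This substitute satisfies $(\mathcal P_j)$.

Almost every window outside $\Omega$ already satisfies $(\mathcal P_j)$, because there $R_i<R_{(j-1)}$ implies $R_i\le Z=O(\kappa)$. Lemma 4 completes the construction.

For $j=|E|$, all moved coordinates have $R_i=O(\kappa)$ a.e. If $\kappa=0$, this forces $s=0$ a.e., a contradiction. We may therefore normalize $\kappa=1$.

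*Step 2: the linear term.* Let $Y(x)$ be the sum of those $R_i(x_i)$ that are finite. Fix a standard $k$. Consider $k$ cyclically consecutive windows, with starting point $x_0$ and displacement $\Delta$.

Along this stretch the set of terms in $Y$ is constant, and $\langle c,x\rangle+Y(x)$ has finite gradient. For a.e. starting window its slope equals $s$ a.e., since the infinite terms are not moved. As $Y\ge0$ and the stretch has length at most $2k$,

$$\int_{\text{stretch}}\min(1,|s|)\,dt+\langle c,\Delta\rangle\le\min\big(Y(x_0),4k\big)+o(1).$$

Average over the starting window. The displacements cancel because the arc is closed, so

$$\int{}^\circ\min(1,|s|)\,d\mu\le\int\min\big({}^\circ Y(x_0)/k,\,4\big)\,d\mu.$$

The function ${}^\circ Y(x_0)$ is finite and Loeb measurable. Letting $k\to\infty$, dominated convergence gives $s\approx0$ a.e.

Apply the Claim with $\sigma=1$ to a.e. window. Each active direction $d$ of its substitute has $\langle\nabla\Phi,d\rangle\approx0$ on the window, and moves only coordinates with $R_i\approx0$. Hence $\langle{}^\circ c,d\rangle=0$. Lemma 4 gives a closed descending arc with span in $V\cap({}^\circ c)^\perp$. Since ${}^\circ c$ is a unit vector of $V$, this contradicts the minimality of $V$. □

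### 3.5 Leveraging and Descent Polygons

From now on all quantities are ordinary reals, and $C$ may change from line to line. Call a point of a polygon in $\mathbb R^J$ *good* if the direction there is elementary and $F$ has negative slope.

**Proposition 7.** *Let $F$ be $(K,\Lambda)$-regular. Consider a polygon from $0$ to $\beta$ of $\ell_1$-length $L$, and let $P$ be the length of the part that is not good. There is a constant $C=C(H,K,\Lambda)$ such that*

$$L\le C\,(P+\|\beta\|_1). \tag{6}$$

*If $\alpha^*$ minimizes $F$, then also*

$$L\le C\,(P+\|\alpha^*\|_1). \tag{7}$$

*Proof.* Subdivide so that each $\varphi_i$ has exactly $K$ intervals. For each $i$ and each of its intervals $I$, let $x_{i,I}$ be the projection of $(A\alpha)_i$ onto the closure of $I$. Extend $\varphi_i|_I$ to a function $\varphi_{i,I}$ on $\mathbb R$ with locally Lipschitz derivative that satisfies (3). Then

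$$F(\alpha)=\text{const}+\sum_{i,I}\varphi_{i,I}(x_{i,I}).$$

The map $\alpha\mapsto x$ sends polygons to polygons. The $\ell_1$-length of the image equals that of $A\alpha$, so lengths change by factors depending only on $H$.

An elementary direction $z$ is sent to directions that have the entry $(Az)_i$ in one of the $K$ positions belonging to $i$, for each $i$. Up to scaling, these form a finite set determined by $H$ and $K$. Close the polygon by the segment from $\beta$ to $0$ and apply Theorem 3. This proves (6).

For (7), take a conformal decomposition $\alpha^*-\beta=\sum_kz_k$, and continue the polygon along $z_1,z_2,\dots$ to $\alpha^*$. On this continuation, each $(A\alpha)_i$ approaches $(A\alpha^*)_i$ monotonically. By convexity of the $\varphi_i$, the slope of $F$ on the side $z_k$ is at most the left derivative of $\tau\mapsto F(\alpha^*+\tau z_k)$ at $0$, which is nonpositive.

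The continuation is therefore good a.e. for the $(K+1,\Lambda)$-regular function $F+\epsilon\|\alpha-\alpha^*\|_1$. The part of the original polygon that ceases to be good for this function has length tending to zero with $\epsilon$. Apply (6) and let $\epsilon\to0$. □

**Theorem 8 (Length of leveraging).** *For every $H$, $K$ and $\Lambda$ there is a constant $C$ such that every run on every $(K,\Lambda)$-regular objective (2) has the following properties.*

1. *Inequality (1) holds.*
2. *If $\gamma=0$, then $\sum_{t=s+1}^T|\hat\alpha_t|\le C\|H\alpha^T-H\alpha^s\|_\infty$.*
3. *If $F$ has a minimizer $\alpha^*$, then $\sum_{t\ge1}|\hat\alpha_t|\le C\|\alpha^*\|_1$. In particular, the coefficients converge.*

*For the exponential, logistic and square losses with $\{-1,0,1\}$-valued hypotheses, $C$ depends only on $J$.*

*Proof.* Almost every point of a run is good. Statement 1 follows from (6) after a translation, and statement 3 follows from (7). For statement 2, repeat the proof of (6) with $H$ in place of $A$. Every nonzero step then uses a nonzero column of $H$, so its length is comparable to that of its image.

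For the last assertion, merge examples that have identical rows of $H$. Their weights add. For the square loss their labels are replaced by the weighted mean, which changes $F$ by a constant. For given $J$, only finitely many matrices remain. □

**Remark 9.** The theorem extends to corrective updates. Suppose a round minimizes $F$ over any subset of the coefficients and takes a minimizer that is $\ell_1$-nearest to the current point. The conformal polygon to this minimizer has nonpositive slope, as in the proof of (7). A zero slope inside a side would yield a nearer minimizer. Thus Theorem 8 holds with $\|\alpha^t-\alpha^{t-1}\|_1$ in place of $|\hat\alpha_t|$.

**Example 10.** For real-valued hypotheses, the condition number of $H$ does not control $C$. Let $H$ have rows $(1,-q)$ and $(q,1)$ with $0<q<1$, so that $H$ is a multiple of an orthogonal matrix. Use equal weights, the Huber loss with threshold $\tau$, and labels $H\alpha^*$ for $\alpha^*=(0,-1)$.

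With $v=\alpha-\alpha^*$, alternating exact steps set $v_1=qv_2+O(\tau)$ and $v_2=-qv_1+O(\tau)$. In the limit $\tau\to0$, step $t$ has length at least $q^t$. Hence $C\ge q/(1-q)$.

## 4 Regularized Leveraging and the Number of Rounds

In this section $|H_{nj}|\le1$ and $\sum_nw_n=1$. Constants depend only on $H$, and only on $J$ when the hypotheses are $\{-1,0,1\}$-valued.

**Theorem 11.** *For the square loss and any $\gamma\ge0$, some minimizer has $\|\alpha^*\|_1\le C\max_n|y_n|$. For the exponential or logistic loss and $0<\gamma<1$, some minimizer has $\|\alpha^*\|_1\le C\log(1/\gamma)$. In both cases the total length of every run obeys the same bound, with a larger $C$.*

For $\gamma=0$, the first bound on $\alpha^*$ is that of [Dik74, Ste89].

*Proof.* Let $\alpha^*$ be a minimizer of least $\ell_1$-norm. We may assume $\alpha^*\neq0$. Let $z$ be the largest term in a conformal decomposition of $\alpha^*$. There are finitely many elementary directions. So whenever $(Hz)_n\ne0$, the output $(H\alpha^*)_n$ has the same sign and has absolute value at least $b:=\|\alpha^*\|_1/C$.

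A small move in direction $-z$ decreases the norm, so it must increase $F$. For the square loss, no term would increase if $b>\max_n|y_n|$. For the other two losses, the derivative in direction $-z$ is at most $(e^{-b}-\gamma)\|z\|_1$, so $b\le\log(1/\gamma)$. The last assertion follows from Theorem 8. □

For unregularized LS-Boost with exact line search, $|\hat\alpha_t|$ is at least the absolute weighted inner product of the chosen hypothesis with the residual. If $|y_n|\le1$, this inner product can therefore exceed $\theta$ in at most $C/\theta$ rounds.

Regularization also helps when no minimizer exists, because an unregularized run is nearly a run for a weakly regularized objective.

**Theorem 12.** *Let $\gamma=0$ and write $F_T=F(\alpha^T)$.*

1. *For the exponential loss and $\pm1$-valued hypotheses, every run satisfies*
$$\sum_{t=1}^T|\hat\alpha_t|\le C\log\frac{2T}{F_T}.$$
2. *For the exponential or logistic loss, suppose a run has $|\hat\alpha_t|\le1$ and $|\partial_{j_t}F(\alpha^{t-1})|\ge\theta>0$ for all $t\le T$. Then*
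$$\sum_{t=1}^T|\hat\alpha_t|\le C\log\frac2\theta.$$

*Proof.* Let $L$ be the length of the first $T$ steps. For $0<\eta<1$, let $P_\eta$ be the length on which the slope of $F$ is at least $-\eta$. The rest is good for $F+\eta\|\cdot\|_1$. By (7) and Theorem 11, there is a $C_0\ge1$ with

$$L\le C_0\big(P_\eta+\log(1/\eta)\big). \tag{8}$$

For statement 1, we have $F''=F\ge F_T$ along each step, and the final slope of the step is nonpositive. Hence $P_\eta\le T\eta/F_T$. Take $\eta=F_T/(2T)$.

For statement 2, we have $|F'''|\le F''$ along each step, so $F''$ varies there by a factor of at most $e$. At distance $\tau$ from the end of a step of length $\ell$, the slope is thus at most $-\theta\tau/(e\ell)$. Hence $P_\eta\le e\eta L/\theta$. Take $\eta=\theta/(2eC_0)$ and absorb the first term of (8) into the left side. □

In statement 2 we have $F''\le1$ along the run. Exact line search capped at $1$ therefore gives $|\hat\alpha_t|\ge\theta$, and hence $T\le C\theta^{-1}\log(2/\theta)$.

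AdaBoost needs no cap. Its *edge* is $r_t=-\partial_{j_t}F(\alpha^{t-1})/F(\alpha^{t-1})$, and its step is $\hat\alpha_t=\operatorname{artanh}r_t$. As usual we assume $|r_t|<1$.

**Corollary 13 (Sum of the edges).** *AdaBoost over $J$ binary hypotheses, on any sample and with any base learner, satisfies*

$$\sum_{t=1}^T|r_t|\le C(J)\log\frac{2T}{F_T}.$$

*If all $|r_t|\ge\theta$, it reaches loss below $\epsilon\in(0,1)$ within $C(J)\,\theta^{-1}\log\frac{2}{\theta\epsilon}$ rounds.*

*Proof.* Use $|r_t|\le|\hat\alpha_t|$ in Theorem 12. If $F_T\ge\epsilon$ and all $|r_t|\ge\theta$, then $T\theta\le C\log(2T/\epsilon)$, which gives the bound on $T$. □

The classical counterparts are $\sum_tr_t^2\le2\log(1/F_T)$ and a bound of order $\theta^{-2}\log(1/\epsilon)$ on the number of rounds [FS97].

Following [RMW01], call the base learner *$\delta$-optimal* if its absolute edge is always at least $\delta$ times the largest one.

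**Corollary 14.** *With a $\delta$-optimal base learner over $J$ binary hypotheses, AdaBoost achieves $F_T-\inf F\le\epsilon$, for $\epsilon\in(0,1)$, within*

$$\frac{C(J)}{\delta\epsilon}\log\frac2{\delta\epsilon}$$

*rounds on every sample.*

*Proof.* We first show that $F(\alpha)-\inf F\le C\|\nabla F(\alpha)\|_\infty$. For any $\beta$, decompose $\beta-\alpha=\sum_kz_k$ conformally. Increments of a convex function in a common direction are superadditive, so

$$F(\alpha)-F(\beta)\le\sum_k\big(F(\alpha)-F(\alpha+z_k)\big).$$

It thus suffices to bound the decrease of $\psi(\tau)=F(\alpha+\tau z)$ over $\tau\ge0$, for elementary $z$ with $\|z\|_1=1$.

If $\psi'(1)\ge0$, the decrease is at most $|\psi'(0)|$. Otherwise, let $G$ be the sum at $\tau=0$ of the decreasing exponentials in $\psi$. The decrease is at most $G$, and $|\psi'(0)|\ge\psi'(1)-\psi'(0)\ge G/C$. This proves the inequality.

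While the gap exceeds $\epsilon$, we have $\epsilon<F\le1$, and all absolute edges are at least $\delta\epsilon/C$. Now apply Corollary 13. □

Combining the same gradient inequality with the usual one-step estimate would give $1/\delta^2$ in place of $1/\delta$.

**Example 15 (Sharpness).** Take the instance of [Sch10, MRS13], with rows $(1,-1)$, $(-1,1)$, $(1,1)$ and equal weights. AdaBoost alternates between the two hypotheses. After the first round, the edge is twice the normalized weight of the third example. Thus $r_2=1/2$ and $r_{t+1}=r_t/(1+r_t)$, which gives

$$r_t=\frac1t\quad(t\ge2),\qquad F_T=\frac23\sqrt{1+\frac1T}.$$

The term $\log T$ in Corollary 13 and the factor $1/\epsilon$ in Corollary 14 are therefore necessary. Also, for small $\theta$ the edge stays at least $\theta$ for $\lfloor1/\theta\rfloor$ rounds while the loss stays above $2/3$.

Adding a row $(-1,-1)$ of small weight makes the minimum attained, but changes the infimum and any fixed number of rounds arbitrarily little. So the linear rate of [RMW01] cannot be made independent of the sample.

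## 5 Conclusion

For a fixed finite hypothesis class, the steps of a leveraging algorithm cancel each other by at most a constant factor, whatever the base learner does. For binary hypotheses and the standard losses, this factor is independent of the distribution. Boundedness of the coefficients follows from the existence of a minimizer and need not be assumed. The number of rounds depends on the inverse edge linearly, up to a logarithm.

Two questions remain open. Our proof does not say how fast $C(J)$ grows. We also do not know whether Theorem 3 holds for all separable convex functions, without condition (3).
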